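\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Gamma Processes, Stick-Breaking, and the Pieces of One Stick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem*{fact}{Fact}

\begin{document}

\maketitle

\begin{abstract}
The stick-breaking construction of Roychowdhury and Kulis generates a gamma process in rounds, each containing a Poisson number of weighted atoms. Their proof of correctness writes the weight density of each round as an integral, sums a power series under the integral sign, and evaluates the result. In this paper we give a proof that needs none of these calculations. We break a single stick of exponential length, and observe that the weight density of round $i$ at a point $p$ is $\alpha/p$ times the probability that $p$ lies in the $i$th piece. The pieces partition the stick, so the densities add up to $\alpha/p$ times the probability that the stick is longer than $p$. This is the L\'{e}vy density $\alpha p^{-1}e^{-cp}$ of the gamma process. The same argument gives the decoupled Bondesson representation, the stick-breaking construction of the beta process, and the rate measure of the atoms lost in truncation.
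\end{abstract}

\section{Introduction}
The gamma process is a standard prior on discrete measures in Bayesian nonparametrics. Paired with a Poisson likelihood, it models count data with an unbounded number of latent features~\cite{titsias}. Variational inference in such models calls for an explicit recipe for the weights, like the stick-breaking recipes for the Dirichlet process~\cite{seth} and the beta process~\cite{pzwgc}.

Roychowdhury and Kulis~\cite{rk} found such a recipe. In round $i=1,2,\ldots$ one draws a Poisson number of atoms and gives each an independent weight $Ee^{-T}$, with $E\sim\text{Exp}(c)$ and $T\sim\text{Gamma}(i,\alpha)$. Their main theorem says that the result is a gamma process. The weighted atoms form a Poisson process by construction, so the substance of the theorem is that the weight densities $f_i$ of the rounds satisfy
\begin{equation}
\label{goal}
\sum_{i=1}^{\infty}f_i(p)=\frac{\alpha}{p}\,e^{-cp},\qquad p>0.
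\end{equation}

In this paper we prove \eqref{goal} without computing any $f_i$. The only calculus we need is the derivative of $p^{\alpha}$, which supplies the factor $\alpha/p$. What remains of the sum is a sum of probabilities of disjoint events, and the union of these events has probability $e^{-cp}$. We obtain the full theorem, including the rate measure of the underlying Poisson process, for all $\alpha,c>0$ and every finite base measure.

\medskip
\noindent\textbf{Related Work.} The proof in \cite{rk} reaches \eqref{goal} in four steps. A change of variables in the gamma density gives the density of $e^{-T}$. The formula for the density of a product then gives
\begin{equation*}
f_i(p)=\int_0^1\frac{\alpha^{i}}{\Gamma(i)}(-\log w)^{i-1}w^{\alpha-2}ce^{-cp/w}\,dw.
\end{equation*}
The sum over $i$ is moved inside and recognized as an exponential series, and finally the remaining integral is evaluated. This method was developed for the beta process by Paisley, Blei and Jordan~\cite{pbj}; see also \cite[Section~4.2]{pj}. Campbell, Huggins, How and Broderick~\cite[Theorem~3.3]{chhb} generalize the argument to other laws for $E$, and relate the construction to the series representation of Bondesson~\cite{bond}.

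Two earlier ideas are closer to our proof. First, Broderick, Jordan and Pitman~\cite[Proposition~1]{bjp} treat the beta process by placing the weights of all rounds on one stick, a device that we borrow. They finish with the theorem that Pitman--Yor weights come in size-biased order, which we do not need. Second, it is classical that the successive products of independent $\text{Beta}(\alpha,1)$ variables form a Poisson process with rate measure $\alpha\,dp/p$ on $(0,1)$; see \cite{arratia} and \cite[Lemma~2.1]{py}. One can deduce \eqref{goal} from this by rescaling and averaging, as in \cite[(4.8)--(4.11)]{py}, but the summation over $i$ is then contained in the quoted result. We do not use that result. Our identity \eqref{piece} does have a familiar relative in the same theory: for a Poisson process of rate $\alpha$, the density of the $i$th arrival at $t$ is $\alpha$ times the probability of exactly $i-1$ arrivals by time $t$. Our contribution is to obtain the multiplicative form of this identity directly for a stick of random length, where it replaces all four steps above. We have not found this proof in the literature. The theorems themselves are not new.

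\section{Background}
\subsection{Poisson processes and completely random measures}
A Poisson process with rate measure $\nu$ is a random countable collection of points, counted with multiplicity, whose counts in disjoint measurable sets $A_1,\ldots,A_m$ are independent Poisson variables with means $\nu(A_1),\ldots,\nu(A_m)$. A Poisson variable of infinite mean is understood to be infinite. If the points $(\omega_k,p_k)$ form a Poisson process on $\Omega\times(0,\infty)$, then $\sum_k p_k\delta_{\omega_k}$ is a completely random measure (CRM) on $\Omega$~\cite{kingman67}. It is called a \textit{gamma process} with concentration $c>0$ and finite base measure $G_0$ when
\begin{equation*}
\nu(d\omega,dp)=cp^{-1}e^{-cp}\,G_0(d\omega)\,dp.
\end{equation*}

All that we need from Poisson process theory is the textbook way of building one~\cite[Section~2.5]{kingman93}. The proof in \cite{rk} starts from the same fact, and we recall its verification for completeness.

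\begin{fact}
Let $C_i\sim\text{Poisson}(\gamma)$ and $Y_{ij}\sim Q_i$, for $i,j\geq1$, be mutually independent, where the $Q_i$ are probability measures on a common space. Then the points $Y_{ij}$ with $j\leq C_i$ form a Poisson process with rate measure $\gamma\sum_i Q_i$.
\end{fact}

Indeed, take a measurable partition $A_1,\ldots,A_m$ and let $n=n_1+\cdots+n_m$. Round $i$ puts $n_k$ points in $A_k$ for every $k$ with probability
\begin{equation*}
e^{-\gamma}\frac{\gamma^n}{n!}\cdot n!\prod_{k}\frac{Q_i(A_k)^{n_k}}{n_k!}
=\prod_{k}e^{-\gamma Q_i(A_k)}\frac{(\gamma Q_i(A_k))^{n_k}}{n_k!}.
\end{equation*}
So the counts are Poisson and independent over both $i$ and $k$. Summing over $i$ gives independent Poisson counts with the stated means.

\subsection{Stick-breaking in rounds}
Sethuraman's construction~\cite{seth} removes independent $\text{Beta}(1,\alpha)$ fractions from a unit stick, and uses the lengths of the pieces as the weights of a Dirichlet process. The beta process construction of \cite{pzwgc} works in rounds and gives every atom a stick of its own. An atom of round $i$ receives the length of the $i$th piece:
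\begin{equation}
\label{beta}
B=\sum_{i=1}^{\infty}\sum_{j=1}^{C_i}V_{ij}^{(i)}\prod_{l=1}^{i-1}\bigl(1-V_{ij}^{(l)}\bigr)\delta_{\omega_{ij}}.
\end{equation}
Here $V_{ij}^{(l)}\sim\text{Beta}(1,\alpha)$, $C_i\sim\text{Poisson}(\gamma)$ and $\omega_{ij}\sim B_0/\gamma$ are independent, and $B_0$ is a finite measure of mass $\gamma$.

The fraction $U=1-V$ that survives a break has the $\text{Beta}(\alpha,1)$ law, that is, $\mathbb{P}(U\leq u)=u^{\alpha}$ on $[0,1]$. Equivalently, $-\log U\sim\text{Exp}(\alpha)$. We use rate parameters throughout, so that $\text{Gamma}(i,\alpha)$ is the law of a sum of $i$ independent $\text{Exp}(\alpha)$ variables.

\section{The Gamma Process from a Single Stick}

\subsection{Construction and proof of correctness}
We state Theorem~1 of \cite{rk} together with the rate measure identified in its proof.

\begin{thm}[Roychowdhury and Kulis]
\label{main}
Let $\alpha,c>0$, and let $H_0$ be a measure of mass $\gamma\in(0,\infty)$ on a measurable space $\Omega$. Take mutually independent variables
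\begin{equation*}
E_{ij}\sim\text{Exp}(c),\quad T_{ij}\sim\text{Gamma}(i,\alpha),\quad C_i\sim\text{Poisson}(\gamma),\quad \omega_{ij}\sim H_0/\gamma.
\end{equation*}
Then the pairs $(\omega_{ij},E_{ij}e^{-T_{ij}})$ with $j\leq C_i$ form a Poisson process with rate measure $\alpha p^{-1}e^{-cp}H_0(d\omega)\,dp$. Hence
\begin{equation}
\label{constr}
G=\sum_{i=1}^{\infty}\sum_{j=1}^{C_i}E_{ij}e^{-T_{ij}}\delta_{\omega_{ij}}
\end{equation}
is a gamma process with concentration $c$ and base measure $G_0=\frac{\alpha}{c}H_0$.
\end{thm}

\begin{proof}
Take a stick $(0,W_0)$ with $W_0\sim\text{Exp}(c)$. Shorten it repeatedly by setting $W_i=U_iW_{i-1}$, where the $U_i\sim\text{Beta}(\alpha,1)$ are independent of each other and of $W_0$. The sum $-\log U_1-\cdots-\log U_i$ is $\text{Gamma}(i,\alpha)$ and tends to infinity almost surely. So $W_i$ has the law of $E_{ij}e^{-T_{ij}}$, and $W_i\downarrow0$ almost surely. By the Fact, the pairs form a Poisson process with rate measure $H_0(d\omega)\sum_{i\geq1}\mathbb{P}(W_i\in dp)$.

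Given $W_{i-1}=w$, the distribution function of $W_i$ on $(0,w)$ is $(p/w)^{\alpha}$, whose derivative is $\alpha/p$ times itself. The conditional density of $W_i$ is therefore $\frac{\alpha}{p}\mathbb{P}(W_i\leq p\mid W_{i-1}=w)$ for $0<p<w$, and zero for $p\geq w$. Averaging over $w$, we see that $W_i$ has density
\begin{equation}
\label{piece}
f_i(p)=\frac{\alpha}{p}\,\mathbb{P}(W_i\leq p<W_{i-1}).
\end{equation}
The broken-off pieces $[W_i,W_{i-1})$ partition the stick $(0,W_0)$, so
\begin{equation*}
\sum_{i=1}^{\infty}f_i(p)=\frac{\alpha}{p}\,\mathbb{P}(p<W_0)=\frac{\alpha}{p}\,e^{-cp}.\qedhere
\end{equation*}
\end{proof}

The weights in \eqref{constr} are independent, while the $W_i$ are not. This is harmless, because the rate measure involves only the marginal law of each $W_i$. Note also that $G$ is almost surely finite, since $\mathbb{E}\,G(\Omega)=\gamma\int_0^\infty p\sum_i f_i(p)\,dp=\gamma\alpha/c$.

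The exponential law of $W_0$ entered the computation only in its last equality. Moreover, the pieces with $i>R$ partition $(0,W_R)$. For any positive random initial length $W_0$ and any integer $R\geq0$, we have therefore shown that
\begin{equation}
\label{tail}
\sum_{i>R}f_i(p)=\frac{\alpha}{p}\,\mathbb{P}(W_R>p).
\end{equation}
The case $R=0$ proves two other known constructions.

First, let $k$ be nonincreasing and right-continuous on $(0,\infty)$, with $k(0+)=\alpha\gamma$ and $k(\infty)=0$. Draw the $E_{ij}$, and likewise $W_0$, from the law with tail function $k(p)/(\alpha\gamma)$. By the Fact and \eqref{tail}, the weights in \eqref{constr} then form a Poisson process with rate measure $k(p)\,dp/p$. This is the decoupled Bondesson representation of \cite[Theorem~3.3]{chhb}.

Second, take $W_0\sim\text{Beta}(1,\alpha)$. A weight in round $i$ of \eqref{beta} has the law of $W_{i-1}$. Adding the density of $W_0$ to \eqref{tail} gives
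\begin{equation*}
\alpha(1-p)^{\alpha-1}+\frac{\alpha}{p}(1-p)^{\alpha}=\alpha p^{-1}(1-p)^{\alpha-1},\qquad 0<p<1,
\end{equation*}
which is the L\'{e}vy density of the beta process. With the Fact, this proves the construction of \cite{pzwgc}.

\subsection{Truncation error}
In practice \eqref{constr} is cut off after $R$ rounds. By the Fact and \eqref{tail}, the discarded weighted atoms form a Poisson process with rate measure
\begin{equation*}
\alpha p^{-1}\,\mathbb{P}(W_R>p)\,H_0(d\omega)\,dp.
\end{equation*}
The truncation error is thus governed by the length of the stick after $R$ breaks.

As an illustration we recover the error bound for the Gamma-Poisson model. The data are $X_n=\sum_{i}\sum_{j\leq C_i}z_{nij}\delta_{\omega_{ij}}$ for $1\leq n\leq N$, where, given the weighted atoms, the counts $z_{nij}\sim\text{Poisson}(E_{ij}e^{-T_{ij}})$ are independent. The bound below is Theorem~2 of \cite{rk}, with the factor $\frac14$ there improved to $\frac12$ as in \cite{chhb}. The coupling and the use of Jensen's inequality follow the earlier truncation analyses~\cite{ij,rk,chhb}.

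\begin{thm}
Let $m_\infty$ be the law of $(X_1,\ldots,X_N)$, and let $m_R$ be the corresponding law when only the first $R$ rounds are kept. Then
\begin{equation*}
\frac12\|m_\infty-m_R\|_1\leq1-\exp\left\{-N\gamma\frac{\alpha}{c}\left(\frac{\alpha}{1+\alpha}\right)^{R}\right\}.
\end{equation*}
\end{thm}

\begin{proof}
Deleting the counts with $i>R$ turns a sample from $m_\infty$ into a sample from $m_R$. The left side is the total variation distance, so it is at most the probability that some deleted count is nonzero. If $M$ denotes the total discarded weight, this probability is $1-\mathbb{E}\,e^{-NM}$, which is at most $1-e^{-N\mathbb{E}M}$ by Jensen's inequality. Finally, \eqref{tail} gives
\begin{equation*}
\mathbb{E}M=\gamma\alpha\int_0^\infty\mathbb{P}(W_R>p)\,dp=\gamma\alpha\,\mathbb{E}W_R=\gamma\frac{\alpha}{c}\left(\frac{\alpha}{1+\alpha}\right)^{R}.\qedhere
\end{equation*}
\end{proof}

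\section{Conclusion}
We have proved the stick-breaking construction of the gamma process from two observations: the derivative of $p^\alpha$ is $\alpha/p$ times itself, and each point of a stick lies in exactly one of its pieces. The proof sums no power series and evaluates no integral. It also explains both factors of the L\'{e}vy density: $\alpha/p$ comes from the rule for breaking, and $e^{-cp}$ is the probability that the unbroken stick reaches past $p$.

\end{document}
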